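# Exact Convergence Conditions for Diminishing Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diminishing batch normalization (DBN) trains a network by gradient steps of size $\eta^{(m)}$ while updating its normalization statistics by a moving average with weights $\alpha^{(m)}$. Ma and Klabjan proved that the gradient tends to zero for a two-layer network with full gradients and rapidly decaying weights. We determine exactly which weights give this conclusion. Divide the iterations into blocks of total stepsize about one, and let $A_q$ be the total averaging weight in block $q$. If $A_q\to0$, every bounded run approaches the set of stationary points, at any depth, with ReLU activations and with mini-batches. If $A_q\not\to0$, the conclusion fails on one fixed smooth two-layer network. In the same sense, the stepsize-weighted squared gradients of smooth networks are summable exactly when $\sum A_q^2<\infty$, and the statistics converge exactly when $\sum A_q<\infty$. For $\eta^{(m)}=m^{-k}$ and $\alpha^{(m)}=m^{-h}$, the earlier requirement $h>3-k$ becomes $h>k$, which is optimal.

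## 1. Introduction

Batch normalization (BN), due to Ioffe and Szegedy (2015), standardizes hidden units with the statistics of the current mini-batch. The DBN algorithm of Ma and Klabjan (2017) uses a moving average of past statistics instead, and treats this average as a constant during backpropagation. An update of the average can increase the loss, so DBN is not a descent method.

The main theorem of Ma and Klabjan (their Theorem 11) concerns two layers, full gradients, Lipschitz continuous gradients and bounded parameters. It shows that the gradient tends to zero if $\sum\eta^{(m)}=\infty$, $\sum(\eta^{(m)})^2<\infty$ and

$$\sum_{m}\sum_{i\ge m}\sum_{n\le i}\alpha^{(i)}\eta^{(n)}<\infty,\qquad \sum_m\sum_{n\ge m}\alpha^{(n)}<\infty. \tag{1}$$

Under (1) the statistics travel a finite total distance. The condition excludes both of the decaying schedules in their experiments, $\alpha^{(m)}=1/m$ and $\alpha^{(m)}=1/m^2$. They leave deeper networks and stochastic gradients open.

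We keep their algorithm and replace (1) by a necessary and sufficient condition. The statistics may travel an infinite distance, provided that they move slowly relative to the weights. The reason is that a change of the statistics is only a linear change of the trainable coordinates, so it does not alter the set of stationary values of the loss.

**Contributions.**

- We prove convergence to stationarity when $A_q\to0$, for networks of any depth, nonsmooth activations and mini-batches (Theorem 7).
- For networks with locally Lipschitz gradients, we bound the accumulated squared gradient (Theorem 6). With full gradients the bound is tight, up to constants, for every schedule.
- We construct a single two-layer network on which all of our conditions on the schedule are necessary. We do the same with a ReLU network and squared loss (Theorem 8).

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, and Section 5 describes the counterexamples. All proofs are in the appendix.

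## 2. Literature Review

The closest work is Ma and Klabjan (2017). We know of no later result that weakens (1) for their algorithm. Arora et al. (2019), Cai et al. (2019) and Kohler et al. (2019) analyze versions of BN that differentiate through the normalization. Lian and Liu (2018) use moving averages with nonsummable weights, but their gradient oracle also approximates the derivative of the statistics. These results do not apply to DBN.

Ioffe and Szegedy (2015) and Ioffe (2017) report that parameters can blow up when this derivative is omitted. Shen et al. (2026) discuss how stop-gradient fields in general can circulate. In our counterexamples the parameters stay bounded, and one network serves for all schedules. The design borrows the idea of a cyclic negative feedback loop; see Mallet-Paret and Smith (1990).

The proof of Theorem 7 follows the differential inclusion method with a Sard condition (Benaïm et al., 2005; Davis et al., 2020). We use the description of nonsmooth backpropagation by Bolte and Pauwels (2021), and a sampling condition in the style of Kushner and Clark (1978). Tadić and Doucet (2017) and Bolte et al. (2024) treat biased gradients of a fixed objective by related arguments. The two-timescale theorem of Borkar (1997) allows a moving objective, but needs a globally attracting equilibrium for the fast variable.

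The fact that fixed statistics can be absorbed into an affine map appears in Ioffe and Szegedy (2015) and in Lian and Liu (2018). We use it to control the effect of moving statistics. The proof of Theorem 6 also uses auxiliary iterates, as in Mania et al. (2017).

## 3. Model and Algorithm

The objective is $\bar f(\theta,\lambda)=\sum_{i=1}^N f_i(\theta,\lambda)$, with one term for each data record. The trainable parameters are $\theta=(W,\gamma,\beta)$. The statistics are $\lambda=(\mu,\sigma)$, with $\sigma\ge0$. Fix $\epsilon_B\in(0,1]$ and write $s_j=\sigma_j+\epsilon_B$.

The network has $J$ normalized channels, listed in order of evaluation. On record $i$ it computes

$$z_{ij}=\Phi_{ij}(W,y_{i1},\dots,y_{i,j-1}),\qquad y_{ij}=\gamma_j\frac{z_{ij}-\mu_j}{s_j}+\beta_j,\qquad f_i=l_i(W,y_{i1},\dots,y_{iJ}).$$

The maps $\Phi_{ij}$ and $l_i$ are locally Lipschitz. A channel may be a vector, in which case its entries share $\gamma_j,\beta_j,\mu_j,\sigma_j$. This covers fully connected, convolutional and residual networks, as well as regularization of $W$. The two-layer model of Ma and Klabjan is the case $z_i=a(W_1X_i)$ and $f_i=l_i(a(W_2y_i))$, with activation $a$.

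Define the invertible linear map

$$T(\lambda)\theta=(W,\hat\gamma,\hat\beta),\qquad \hat\gamma_j=\gamma_j/s_j,\qquad \hat\beta_j=\beta_j-\gamma_j\mu_j/s_j .$$

Since $y_{ij}=\hat\gamma_jz_{ij}+\hat\beta_j$, there are functions $F_i$, independent of $\lambda$, with

$$f_i(\theta,\lambda)=F_i(T(\lambda)\theta). \tag{2}$$

Put $F=\sum_iF_i$. Gradients of $f_i$ and $\bar f$ are taken in $\theta$ only.

### 3.1 Algorithm

> **Algorithm 1 (DBN).** Choose $\theta^{(1)}$ and $\lambda^{(1)}$. For $m=1,2,\dots$:
>
> 1. Take a nonempty batch $B_m\subset\{1,\dots,N\}$. Set $\chi_i^{(m)}=N/|B_m|$ for $i\in B_m$, and $\chi_i^{(m)}=0$ otherwise.
> 2. Set $\theta^{(m+1)}=\theta^{(m)}-\eta^{(m)}\sum_i\chi_i^{(m)}g_i^{(m)}$, where $g_i^{(m)}$ is the backpropagated gradient of $f_i(\cdot,\lambda^{(m)})$ at $\theta^{(m)}$.
> 3. Let $\hat\lambda^{(m+1)}$ consist of the means and standard deviations of the channels $z_{ij}$ over $B_m$, evaluated at $(\theta^{(m+1)},\lambda^{(m)})$.
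> 4. Set $\lambda^{(m+1)}=(1-\alpha^{(m+1)})\lambda^{(m)}+\alpha^{(m+1)}\hat\lambda^{(m+1)}$.

With full batches this is the algorithm analyzed by Ma and Klabjan. We write $V_m=\bar f(\theta^{(m)},\lambda^{(m)})$ and, when it exists, $G_m=\nabla\bar f(\theta^{(m)},\lambda^{(m)})$.

## 4. General Case

### 4.1 Assumptions

**Assumption 1 (schedule).** The deterministic sequences $\eta^{(m)}\in(0,1]$ and $\alpha^{(m)}\in[0,1]$ satisfy $\eta^{(m)}\to0$ and $\sum_m\eta^{(m)}=\infty$.

**Assumption 2 (bounded run).** $\sup_m\|\theta^{(m)}\|<\infty$.

The next two assumptions are alternatives. No theorem needs both.

**Assumption 3 (Lipschitz gradients).** Each $F_i$ has a locally Lipschitz gradient, and the $g_i^{(m)}$ are exact gradients.

**Assumption 4 (tame network).** One of the following holds.

- (a) Each $F_i$ is $C^\infty$, and the $g_i^{(m)}$ are exact gradients.
- (b) The maps $\Phi_{ij}$ and $l_i$ are composed of finitely many real-valued, locally Lipschitz operations, all definable in one o-minimal structure. Backpropagation uses an element of the Clarke subdifferential of each operation.

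Case (b) includes ReLU, max-pooling, sigmoid and tanh, together with squared, hinge and softmax losses.

In case (a) let $D_i(x)=\{\nabla F_i(x)\}$. In case (b) let $D_i(x)$ be the convex hull of all possible outputs of backpropagation for $F_i$ at $x$. Set

$$\mathcal D_i(\theta,\lambda)=T(\lambda)^\top D_i(T(\lambda)\theta),\qquad \mathcal D=\sum_i\mathcal D_i .$$

We call $(\theta,\lambda)$ *stationary* if $0\in\mathcal D(\theta,\lambda)$. In case (a) this means $\nabla\bar f(\theta,\lambda)=0$. In case (b) it is stationarity for backpropagation in the sense of Bolte and Pauwels (2021).

### 4.2 Convergence Analysis

Let $m_1=1$, and let $m_{q+1}$ be the least $n$ with $\sum_{m=m_q}^{n-1}\eta^{(m)}\ge1$. The *block* $I_q=\{m_q,\dots,m_{q+1}-1\}$ has total stepsize in $[1,2)$. Define

$$A_q=\sum_{m\in I_q}\alpha^{(m+1)},\qquad E_q=\sum_{m\in I_q}\eta^{(m)}\|G_m\|^2,\qquad \Delta_q=\max_i\max_{n\in I_q}\Big|\sum_{m=m_q}^{n}\eta^{(m)}(\chi_i^{(m)}-1)\Big| .$$

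The number $\Delta_q$ measures how unevenly a block samples the data. It is zero for full batches. It tends to zero for training in epochs with nonincreasing stepsizes. For independent batches it tends to zero almost surely if $\sum(\eta^{(m)})^2<\infty$ or $\eta^{(m)}\log m\to0$ (Lemma 15). The theorems below apply to individual runs.

We begin with an elementary result on the statistics.

**Theorem 5.** *Under Assumptions 1 and 2, if $\sum_qA_q<\infty$, then $\lambda^{(m)}$ converges.*

The next result does not require the statistics to converge.

**Theorem 6.** *Under Assumptions 1, 2 and 3, for every $Q$,*

$$\sum_{q\le Q}E_q\le C\Big(1+\sum_{q\le Q}\min\{1,A_q+\Delta_q\}^2\Big). \tag{3}$$

*The constant $C$ depends only on the network and data, the stepsizes, $\lambda^{(1)}$ and the bound in Assumption 2. If $\sum_q(A_q^2+\Delta_q^2)<\infty$, then $G_m\to0$.*

Theorem 6 already contains the main theorem of Ma and Klabjan, as we check at the end of the appendix. Our main result removes summability altogether.

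**Theorem 7.** *Under Assumptions 1, 2 and 4, suppose that $A_q\to0$ and $\Delta_q\to0$. Then $V_m$ converges, and every limit point of $(\theta^{(m)},\lambda^{(m)})$ is stationary. In particular, under Assumption 4(a),*

$$\lim_{m\to\infty}\|\nabla\bar f(\theta^{(m)},\lambda^{(m)})\|=0 .$$

The condition $A_q\to0$ holds whenever $\alpha^{(m+1)}/\eta^{(m)}\to0$. The following converse shows that it cannot be weakened.

**Theorem 8.** *There are a network in the two-layer model, with Lipschitz $C^\infty$ activation and losses, a starting point, and a constant $C$ with the following properties. For every schedule satisfying Assumption 1, the full-batch run stays in a fixed compact set, and:*

- *(a) $\min\{1,A_q\}^2\le C(E_{q-1}+E_q+E_{q+1})$ for all $q\ge2$;*
- *(b) $\lambda^{(m)}$ converges only if $\sum_qA_q<\infty$;*
- *(c) $\|G_m\|+\|\lambda^{(m)}-\hat\lambda^{(m)}\|\ge1/C$ for all $m\ge2$.*

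*The same holds for a residual ReLU network with squared loss and six data records.*

Summing (a) shows that, for full batches, $1+\sum_{q\le Q}E_q$ has exactly the order of the right side of (3) on the two-layer example. Also, $G_m\to0$ implies $E_q\to0$, and then (a) gives $A_q\to0$. Together with Theorems 5–7, this proves the following characterization. The last column is computed in the appendix.

**Corollary 9.** *Fix a schedule satisfying Assumption 1. Each property below holds for every bounded full-batch run on every $C^\infty$ network if and only if the schedule satisfies the condition beside it. The same is true if only two-layer networks are allowed.*

| Property | Exact condition | For $\eta^{(m)}=m^{-k}$, $\alpha^{(m)}=m^{-h}$, $0<k\le1$ |
|---|---|---|
| $\lambda^{(m)}$ converges | $\sum_q A_q<\infty$ | $h>1$ |
| $\sum_m\eta^{(m)}\lVert G_m\rVert^2<\infty$ | $\sum_q A_q^2<\infty$ | $h>(1+k)/2$ |
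| $G_m\to0$ | $A_q\to0$ | $h>k$ |

For these power laws, the hypotheses of Ma and Klabjan amount to $1/2<k\le1$ and $h>3-k$. Theorem 7 covers $\alpha^{(m)}=1/m^2$ for all $k\le1$, and $\alpha^{(m)}=1/m$ for all $k<1$.

No constant positive weight guarantees convergence, including $\alpha^{(m)}\equiv1$. This statement concerns Algorithm 1, not the form of BN that differentiates through the statistics. Theorem 8(c) adds that no schedule guarantees both stationarity and asymptotically exact statistics.

## 5. Counterexamples

In both networks of Theorem 8, two weights follow two stored standard deviations. The true standard deviations depend on these weights through a map that has no fixed point in the region visited by the run.

Fix odd, nondecreasing $C^\infty$ functions $b_0,b_1$ such that $b_0=2$ on $[1,\infty)$, $b_1=0$ on $[-1,1]$, and $b_1=4$ on $[3/2,\infty)$. Define

$$K(p)=\big(b_0(p_1)-b_1(p_2),\ b_0(p_2)+b_1(p_1)\big)\in[-6,6]^2 .$$

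Each network comes with an integer $d$, an increasing function $H$ on $[0,\infty)$, and a family of parameters $\theta(w)$ indexed by $w\in(0,\infty)^2$. Each $w_j$ occupies $d$ coordinates of $\theta(w)$, and the remaining coordinates are constant. Put

$$\tau_j=w_j^d-\epsilon_B,\qquad w_j^*=s_j^{1/d},\qquad p_j=H(\tau_j),\qquad u_j=H(\sigma_j).$$

Call $(w,\sigma)$ *admissible* if $\tau,\sigma>0$ and $(p,u)\in[-7,7]^4$. Both runs start at $\theta(w)$ with $\mu=0$ and $p=u=(1,1)$.

**The two-layer network.** There are four inputs, two hidden neurons and two outputs. Take $d=4$ and $H(t)=t^2-100$. For $t\in[1,2]$ let $P(t)=H(t^4-\epsilon_B)$ and

$$\psi_0(t)=\sqrt{350+7b_0(P(t))-2t^2},\qquad \psi_\pm(t)=\sqrt{349\pm7b_1(P(t))-t^2-t^{-2}} .$$

These functions take values in $[17,20]$. Let $\varphi_1,\dots,\varphi_6$ denote $t,\ 1/t,\ 1,\ \psi_0,\ \psi_+,\ \psi_-$. Choose an odd, compactly supported $C^\infty$ activation with

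$$a(t)=t\ \text{ on }[-10,10],\qquad a(4^{\nu+1}t)=\varphi_\nu(t)\ \text{ for }t\in[1,2],\ 1\le\nu\le6 .$$

This is possible because the intervals on which $a$ is prescribed are disjoint.

Let $\mathcal V$ be the subspace of parameters with

$$W_1=\begin{pmatrix}U_{11}&U_{12}&0&0\\0&0&U_{21}&U_{22}\end{pmatrix},\qquad W_2=\operatorname{diag}(v_1,v_2),\qquad\beta=0 .$$

The point $\theta(w)\in\mathcal V$ is given by $U_{1j}=U_{2j}=v_j=\gamma_j=w_j$.

The table below describes 28 records. A row with entries $\varphi_\nu(U_{1n})$ and $\varphi_{\nu'}(U_{2n'})$ stands for the four inputs $(\pm4^{\nu+1}e_n,\pm4^{\nu'+1}e_{n'})\in\mathbb R^2\times\mathbb R^2$, with independent signs. In row 5 take $n=n'=1$. For an output $o$, write $L_j=\log|o_j|$.

| Row | $\lvert z_1\rvert$ | $\lvert z_2\rvert$ | $64\times$ loss |
|---|---|---|---|
| 1 | $U_{11}$ | $U_{21}$ | $(L_1+L_2)^2$ |
| 2 | $U_{11}$ | $1/U_{21}$ | $(L_1-L_2)^2$ |
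| 3 | $U_{12}$ | $U_{22}$ | $(L_1+L_2)^2$ |
| 4 | $1/U_{12}$ | $U_{22}$ | $(L_1-L_2)^2$ |
| 5 | $1$ | $1$ | $-2(L_1^2+L_2^2)$ |
| 6 | $\psi_0(U_{11})$ | $\psi_+(U_{21})$ | $0$ |
| 7 | $\psi_-(U_{12})$ | $\psi_0(U_{22})$ | $0$ |

The loss formulas apply when $|o_1|,|o_2|\in[1/10,10]$. Extend them to compactly supported $C^\infty$ functions that are even in each coordinate.

**The ReLU network.** For $X\in\mathbb R^2$, the network computes

$$\xi=W_1X\in\mathbb R^2,\qquad z=\xi+W_3\,\mathrm{ReLU}(W_2\xi+W_0)\in\mathbb R^2,$$

where $W_0$ is a bias vector. It normalizes $z$ to obtain $y$, and clips each entry of $y$ to $[-2,2]$ to obtain $o$. The loss is $\frac12\|o-Y\|^2$, and all parameters are trained. The six records $(X,Y)$ are

$$\pm(e_1,e_1),\qquad\pm(e_2,e_2),\qquad\pm\big((10,10),(2,2)\big).$$

Take $d=2$ and $H(t)=t-100$. The point $\theta(w)$ has $W_1=\operatorname{diag}(w)$, $\gamma=w$ and $\beta=0$. Its other weights are constants, chosen so that

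$$z_j=\xi_j+\omega_{j1}(\xi_1)+\omega_{j2}(\xi_2),$$

where each $\omega_{jn}$ is odd, continuous, piecewise linear and zero on $[-20,20]$. We represent these functions as linear combinations of units $\mathrm{ReLU}(\pm t-c)$ with $c\ge20$.

Let $Z_j(w)$ be the value of $z_j$ at $\xi=10w$. We require

$$\big|Z_j(w)-\sqrt3\,(100+K_j(p))\big|\le1/20\qquad\text{for } w\in[9,11]^2. \tag{4}$$

Piecewise linear interpolation achieves (4), because $K_j(p)$ is a continuous function of $w_1$ plus a continuous function of $w_2$.

**Future Directions.** Like Ma and Klabjan, we assume that the run is bounded. Their Lipschitz constants for the gradient are global, whereas we work with local ones, including in the two-layer counterexample. For networks that satisfy Assumption 3 but not Assumption 4, we leave open the range where $A_q\to0$ and $\sum A_q^2=\infty$. Our counterexamples start at symmetric points, so they do not settle the behavior under random initialization. Regularization of $\gamma$ and $\beta$ breaks (2) and needs a separate analysis.

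## Appendix A: Proofs

Constants denoted by $C$ may change from line to line. They never depend on $m$ or $q$.

### Preliminary Results

**Proposition 10.** *Under Assumptions 1 and 2, the sequences $\lambda^{(m)}$ and $\hat\lambda^{(m)}$ are bounded, and*

$$\|\lambda^{(m+1)}-\lambda^{(m)}\|\le C\alpha^{(m+1)}. \tag{5}$$

*Proof.* Use induction on the channel $j$. Suppose that the stored statistics of all earlier channels are bounded. The value $z_{ij}$ is a continuous function of those statistics and of $\theta$, since all denominators are at least $\epsilon_B$. Hence the batch statistics of channel $j$ are bounded. Its stored statistics are convex combinations of these and of their initial values, so they are bounded too. Step 4 of the algorithm now gives (5). ∎

On bounded sets of statistics, $T(\lambda)$ and $T(\lambda)^{-1}$ are bounded and Lipschitz in $\lambda$.

We use the following results of Bolte and Pauwels (2021, Lemma 2, Remark 3, Corollary 4, and Sections 4.4 and 5.2). Under Assumption 4(b), put $D=\sum_iD_i$.

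- **(F1)** Each $D_i$ is locally bounded, has a closed graph, and has nonempty compact convex values.
- **(F2)** For every absolutely continuous curve $x$ and almost every $t$, we have $\frac{d}{dt}F(x(t))=\langle v,\dot x(t)\rangle$ for all $v\in D(x(t))$.
- **(F3)** The set $\mathcal C=\{F(x):0\in D(x)\}$ has empty interior. In fact it is finite.

Under Assumption 4(a), (F1) and (F2) are immediate, and $\mathcal C$ has empty interior by Sard's theorem.

**Proposition 11.** *Under Assumption 4, $g_i^{(m)}\in\mathcal D_i(\theta^{(m)},\lambda^{(m)})$. Moreover, $\bar f(\theta,\lambda)\in\mathcal C$ at every stationary point, whatever the value of $\lambda$.*

*Proof.* In case (a), the first claim is the chain rule applied to (2). In case (b), the computations of $f_i$ and $F_i$ have the same values $z_{ij}$ and $y_{ij}$, and the same derivative $\hat\gamma_j$ of $y_{ij}$ in $z_{ij}$. With the same subgradient choices, they therefore give the same derivative in $W$ and the same derivative $\delta_j$ in $y_{ij}$. The derivatives in $(\hat\gamma_j,\hat\beta_j)$ are $\langle\delta_j,z_{ij}\rangle$ and $\langle\delta_j,\mathbf 1\rangle$. Those in $(\gamma_j,\beta_j)$ are $\langle\delta_j,z_{ij}-\mu_j\mathbf 1\rangle/s_j$ and $\langle\delta_j,\mathbf 1\rangle$. The two outputs thus differ by multiplication by $T(\lambda)^\top$.

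For the second claim, $T(\lambda)$ is invertible, so $0\in\mathcal D(\theta,\lambda)$ implies $0\in D(T(\lambda)\theta)$. Now apply (2). ∎

### Proof of Theorem 5

By (5), $\sum_m\|\lambda^{(m+1)}-\lambda^{(m)}\|\le C\sum_qA_q<\infty$. ∎

### Proof of Theorem 6

By (2) and Assumption 3, each $\nabla f_i$ is bounded and Lipschitz in $(\theta,\lambda)$ on bounded sets. Put $\rho=A_q+\Delta_q$. We show that, for all large $q$,

$$V_{m_{q+1}}\le V_{m_q}-\tfrac14E_q+C\min\{1,\rho\}^2. \tag{6}$$

The sequences $V_m$ and $E_q$ are bounded, so (6) is immediate when $\rho>1$. Assume $\rho\le1$.

*Step 1: sampling error.* For $m_q\le n\le m_{q+1}$ let

$$R_n=\sum_{m=m_q}^{n-1}\eta^{(m)}\sum_i(\chi_i^{(m)}-1)\nabla f_i(\theta^{(m)},\lambda^{(m)}).$$

We have $\|\theta^{(m+1)}-\theta^{(m)}\|\le C\eta^{(m)}$. Together with (5), this bounds the total variation of $\nabla f_i(\theta^{(m)},\lambda^{(m)})$ over the block by $C(2+A_q)\le C$. Summation by parts then gives $\|R_n\|\le C\Delta_q$.

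The points $\tilde\theta_n=\theta^{(n)}+R_n$ therefore lie in a fixed ball. They satisfy

$$\tilde\theta_{m_q}=\theta^{(m_q)},\qquad\tilde\theta_{n+1}=\tilde\theta_n-\eta^{(n)}G_n .$$

*Step 2: gradient size.* For $n,n'\in[m_q,m_{q+1}]$, Step 1, (5) and the Cauchy–Schwarz inequality give

$$\|G_n-G_{n'}\|\le C\Big(\sum_{m\in I_q}\eta^{(m)}\|G_m\|+\rho\Big)\le C(\sqrt{E_q}+\rho).$$

The block has total stepsize at least one, so some $n'\in I_q$ has $\|G_{n'}\|^2\le E_q$. Hence

$$\max_{m_q\le n\le m_{q+1}}\|G_n\|\le C(\sqrt{E_q}+\rho). \tag{7}$$

*Step 3: descent with fixed statistics.* Let $\phi=\bar f(\cdot,\lambda^{(m_q)})$. On the ball from Step 1, $\nabla\phi$ has a Lipschitz constant $L$ independent of $q$. Also $\|\nabla\phi(\tilde\theta_n)-G_n\|\le C\rho$. For large $q$ we have $L\eta^{(n)}\le1/2$ throughout the block, so

$$\begin{aligned}\phi(\tilde\theta_{n+1})-\phi(\tilde\theta_n)&\le-\eta^{(n)}\|G_n\|^2+C\rho\,\eta^{(n)}\|G_n\|+\tfrac14\eta^{(n)}\|G_n\|^2\\&\le-\tfrac12\eta^{(n)}\|G_n\|^2+C\rho^2\eta^{(n)} .\end{aligned}$$

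Summing over the block gives

$$\phi(\tilde\theta_{m_{q+1}})\le V_{m_q}-\tfrac12E_q+C\rho^2. \tag{8}$$

*Step 4: cost of the new statistics.* Let $n=m_{q+1}$, $x=T(\lambda^{(n)})\theta^{(n)}$ and $\tilde x=T(\lambda^{(m_q)})\tilde\theta_n$. Then $\|x-\tilde x\|\le C\rho$. Since $G_n=T(\lambda^{(n)})^\top\nabla F(x)$, we also have $\|\nabla F(x)\|\le C\|G_n\|$. By (7),

$$V_n-\phi(\tilde\theta_n)=F(x)-F(\tilde x)\le C\rho\|G_n\|+C\rho^2\le\tfrac14E_q+C\rho^2 .$$

Adding (8) proves (6).

Summing (6) proves (3), because $V_m$ is bounded and the finitely many initial blocks contribute a constant. If $\sum(A_q^2+\Delta_q^2)<\infty$, then $E_q\to0$, and (7) gives $G_m\to0$. ∎

### Proof of Theorem 7

For $m_q\le m\le m_{q+1}$, assign to iteration $m$ the time $\sum_{n=m_q}^{m-1}\eta^{(n)}$. Let $\Theta_q$ be the piecewise affine interpolation of the $\theta^{(m)}$ at these times, restricted to $[0,1]$.

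**Lemma 12.** *Under the hypotheses of Theorem 7, every sequence of block indices tending to infinity has a subsequence with the following properties. There is a $\lambda^*$ such that $\lambda^{(m)}\to\lambda^*$ uniformly over $m_q\le m\le m_{q+1}$. The curves $\Theta_q$ converge uniformly to a Lipschitz curve $\Theta$, and $\theta^{(m_{q+1})}\to\Theta(1)$. Finally, $-\dot\Theta(t)\in\mathcal D(\Theta(t),\lambda^*)$ for almost every $t$, and*

$$\bar f(\Theta(t),\lambda^*)=\bar f(\Theta(0),\lambda^*)-\int_0^t\|\dot\Theta\|^2\qquad(0\le t\le1). \tag{9}$$

*Proof.* By (F1) and Propositions 10 and 11, the curves $\Theta_q$ are uniformly bounded and uniformly Lipschitz. By (5), the statistics vary by at most $CA_q\to0$ on a block. The convergence statements follow from the Arzelà–Ascoli theorem and $\eta^{(m)}\to0$.

Fix $t\in(0,1)$ at which $\Theta$ is differentiable, a vector $v$, and $\varepsilon>0$. Put

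$$h_i=\max\{\langle v,g\rangle:g\in\mathcal D_i(\Theta(t),\lambda^*)\}.$$

By (F1), there is a neighborhood of $(\Theta(t),\lambda^*)$ on which every element $g$ of $\mathcal D_i$ satisfies $\langle v,g\rangle\le h_i+\varepsilon$.

Let $M_q$ be the set of iterations in $I_q$ whose times lie in $[t,t+\delta)$. For small fixed $\delta$ and large $q$ in the subsequence, all of these iterates lie in that neighborhood. Since $\Delta_q\to0$ and $\eta^{(m)}\to0$, we have $\sum_{m\in M_q}\eta^{(m)}\chi_i^{(m)}\to\delta$ for each $i$. As $\chi_i^{(m)}\ge0$,

$$\langle v,\Theta(t)-\Theta(t+\delta)\rangle=\lim_q\sum_i\sum_{m\in M_q}\eta^{(m)}\chi_i^{(m)}\langle v,g_i^{(m)}\rangle\le\delta\sum_i(h_i+\varepsilon).$$

Divide by $\delta$, let $\delta\to0$, and then let $\varepsilon\to0$. We obtain $\langle v,-\dot\Theta(t)\rangle\le\sum_ih_i$. The right side is the support function, at $v$, of the compact convex set $\mathcal D(\Theta(t),\lambda^*)$. Since $v$ was arbitrary, this set contains $-\dot\Theta(t)$.

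Applying (F2) to the curve $T(\lambda^*)\Theta$ now gives $\frac d{dt}\bar f(\Theta(t),\lambda^*)=-\|\dot\Theta(t)\|^2$ almost everywhere. Integration proves (9). ∎

The lemma has two consequences.

- (i) $\limsup_q(V_{m_{q+1}}-V_{m_q})\le0$.
- (ii) If a limit curve has the same objective value at both ends, then it is constant and $(\Theta(0),\lambda^*)$ is stationary.

Let $V_*=\liminf_qV_{m_q}$, and take any $c>V_*$ with $c\notin\mathcal C$. We claim that, for all large $q$,

$$V_{m_q}\le c\quad\Longrightarrow\quad V_{m_{q+1}}\le c. \tag{10}$$

Otherwise $V_{m_q}\le c<V_{m_{q+1}}$ along a subsequence, and by (i) both values tend to $c$. Lemma 12 and (ii) then produce a stationary point with value $c$. This contradicts Proposition 11.

Since $V_{m_q}\le c$ infinitely often, (10) gives $\limsup_qV_{m_q}\le c$. By (F3), $c$ can be taken arbitrarily close to $V_*$. Hence $V_{m_q}\to V_*$.

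By (ii), every limit curve is now constant and stationary, with value $V_*$. Given a convergent subsequence of the iterates, apply Lemma 12 to the blocks that contain its terms. The limit has the form $(\Theta(t),\lambda^*)$, so it is stationary with value $V_*$. Since the run is bounded, $V_m\to V_*$. Under Assumption 4(a), continuity of the gradient also gives $G_m\to0$. ∎

### Proof of Theorem 8

**Lemma 13.** *For either network of Section 5, let $(w,\sigma)$ be admissible. At the point $(\theta(w),(0,\sigma))$ the following hold.*

- *(i) The gradient of $\bar f$ exists and is returned by backpropagation. It equals $c_j(w_j-w_j^*)$ in each coordinate occupied by $w_j$, for some $c_j=c_j(w,\sigma)\in[1/40,1]$. It is zero in all other coordinates.*
- *(ii) The channel means are zero. The standard deviations $S_j(w)$ are Lipschitz in $w$ and satisfy $|H(S_j(w))-K_j(p)|\le1/4$.*

*Proof for the two-layer network.* Admissibility gives $w_j^4,s_j\in(9,12)$, so $w_j,w_j^*\in(1,2)$. The hidden values are those in the table, with all four sign patterns, so their means vanish. Adding the squares in each column gives

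$$\begin{aligned}7S_1^2&=2w_1^2+w_2^2+w_2^{-2}+1+\psi_0(w_1)^2+\psi_-(w_2)^2=700+7K_1(p),\\7S_2^2&=w_1^2+w_1^{-2}+2w_2^2+1+\psi_+(w_1)^2+\psi_0(w_2)^2=700+7K_2(p).\end{aligned}$$

This proves (ii).

For signs $\varepsilon_1,\varepsilon_2$, put $\Sigma=\operatorname{diag}(\varepsilon_1,\varepsilon_2)$ and $\hat\Sigma=\operatorname{diag}(\varepsilon_1,\varepsilon_1,\varepsilon_2,\varepsilon_2)$. The data are invariant under $\hat\Sigma$, the activation is odd, and the losses are even in each coordinate. Hence, when $\mu=0$, the objective is invariant under the orthogonal maps

$$(W_1,W_2,\gamma,\beta)\mapsto(\Sigma W_1\hat\Sigma,\ \Sigma W_2\Sigma,\ \gamma,\ \Sigma\beta).$$

Their common fixed subspace is $\mathcal V$. The gradient at a point of $\mathcal V$ therefore lies in $\mathcal V$, and it suffices to differentiate within $\mathcal V$.

At $\theta(w)$, the arguments of the output activation have absolute values $w_j^2|z_j|/s_j\in(1/8,8)$. Near this point, that activation is the identity and the loss formulas apply. Put

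$$\kappa_j=\log(v_j\gamma_j/s_j),\qquad r_j=\log(U_{1j}U_{2j}v_j\gamma_j/s_j).$$

Rows 1 to 5 give, on $\mathcal V$ near $\theta(w)$,

$$\bar f=\tfrac4{64}\big[(r_1+\kappa_2)^2+(r_1-\kappa_2)^2+(r_2+\kappa_1)^2+(r_2-\kappa_1)^2-2\kappa_1^2-2\kappa_2^2\big]=\tfrac18(r_1^2+r_2^2).$$

At $\theta(w)$, the derivative in each of $U_{1j},U_{2j},v_j,\gamma_j$ is $\log(w_j/w_j^*)/w_j$. By the mean value theorem, it equals $c_j(w_j-w_j^*)$ with $c_j\in[1/4,1]$.

*Proof for the ReLU network.* Here $w_j^2,s_j\in[93,108]$, so $w_j,w_j^*\in(9,11)$. Channel $j$ takes the six values $\pm w_j,0,0,\pm Z_j(w)$. Its mean is zero, and $S_j^2=(w_j^2+Z_j^2)/3$. By (4), $Z_j/\sqrt3>93$, so

$$0\le S_j-\frac{Z_j}{\sqrt3}\le\frac{108/3}{2\cdot93}<\frac15 .$$

Together with (4), this proves (ii).

On the two large inputs, $|y_j|=w_jZ_j/s_j>2$. The clipping is strictly saturated, so these records contribute no gradient. On the inputs $\pm e_j$, all ReLU units are strictly inactive and no clipping occurs. The derivatives in $W_0,W_2,W_3$ therefore vanish.

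The residual on $\pm e_j$ is $\pm(w_j^2/s_j-1)e_j$. Hence the derivatives in $\beta$ cancel, and those in the off-diagonal entries of $W_1$ vanish. The derivatives in $(W_1)_{jj}$ and $\gamma_j$ both equal

$$\frac{2w_j}{s_j}\Big(\frac{w_j^2}{s_j}-1\Big)=\frac{2w_j(w_j+w_j^*)}{s_j^2}\,(w_j-w_j^*).$$

The coefficient lies in $[324/108^2,\ 484/93^2]\subset[1/40,1]$. ∎

**Lemma 14.** *For every schedule satisfying Assumption 1, the run has the form $\theta^{(m)}=\theta(w^{(m)})$ and $\lambda^{(m)}=(0,\sigma^{(m)})$, with $(w^{(m)},\sigma^{(m)})$ admissible. Moreover,*

$$\|S(w^{(m)})-\tau^{(m)}\|_\infty\ge1/88\qquad\text{for all }m. \tag{11}$$

*Proof.* A superscript $+$ denotes the next iterate. By Lemma 13(i), the gradient step preserves the form $\theta(w)$ and gives

$$w_j^+=w_j-\eta c_j(w_j-w_j^*),\qquad 0\le\eta c_j\le1. \tag{12}$$

Thus $p_j^+$ lies between $p_j$ and $u_j$, and $(w^+,\sigma)$ is admissible. By Lemma 13(ii), the averaging step keeps $\mu=0$. It places $u_j^+$ between $u_j$ and a number within $1/4$ of $K_j(p^+)$. Hence $(w^+,\sigma^+)$ is admissible.

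Let $\mathcal R(p_1,p_2)=(p_2,-p_1)$. Since $b_0$ and $b_1$ are odd, $K\circ\mathcal R=\mathcal R\circ K$. The two rules just stated for $p^+$ and $u^+$ are therefore unchanged when $\mathcal R$ is applied to both $p$ and $u$. Put

$$\Omega_0=\{(p,u):p_1\ge1,\ u_1\ge1,\ p_2\le1\},$$

and let $\Omega$ be the union of its four rotations. The starting point lies in $\Omega_0$. To show that each step preserves $\Omega$, it suffices to start that step in $\Omega_0$.

- After a gradient step, $p_1^+\ge1$. If $p_2^+\le1$, the state remains in $\Omega_0$. Otherwise $u_2\ge p_2^+>1$, and then $(\mathcal Rp^+,\mathcal Ru)\in\Omega_0$.
- On $\Omega_0$ we have $K_1(p)=2-b_1(p_2)\ge2$. An averaging step therefore keeps $u_1\ge1$, and the state remains in $\Omega_0$.

Now consider a state in $\Omega_0$. If $p_1\le3/2$, then $K_1(p)-p_1\ge1/2$. If $p_1>3/2$, then $K_2(p)\ge-2+4$, so $K_2(p)-p_2\ge1$. By symmetry, $\|K(p)-p\|_\infty\ge1/2$ on all of $\Omega$.

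Lemma 13(ii) then gives $|H(S_j(w))-H(\tau_j)|\ge1/4$ for some $j$. For both networks, $H$ is $22$-Lipschitz on $H^{-1}([-7,7])$. This proves (11). ∎

The run is thus confined to a fixed compact set. By Lemma 13(i),

$$\|\sigma^{(m)}-\tau^{(m)}\|\le C\|G_m\|,\qquad\|w^{(m+1)}-w^{(m)}\|\le\eta^{(m)}\|G_m\|. \tag{13}$$

The constants in (13) and below do not depend on the schedule.

*Part (a).* We may assume $A_q>0$. Put $\delta^2=E_{q-1}+E_q+E_{q+1}$. Choose $n\in I_{q-1}$ and $n'\in I_{q+1}$ with $\|G_n\|\le\delta$ and $\|G_{n'}\|\le\delta$. By (13) and the Cauchy–Schwarz inequality,

$$\|w^{(m)}-w^{(n)}\|\le\sqrt6\,\delta\qquad(n\le m\le n').$$

Using (13) at $n$ and $n'$, we get $\|\sigma^{(n')}-\sigma^{(n)}\|\le C\delta$.

On the other hand, iterating the averaging step gives

$$\sigma^{(n')}-\sigma^{(n)}=\pi(\bar S-\sigma^{(n)}),\qquad \pi=1-\prod_{m=n}^{n'-1}(1-\alpha^{(m+1)})\ge1-e^{-A_q}\ge\tfrac12\min\{1,A_q\},$$

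where $\bar S$ is a convex combination of the $S(w^{(m)})$ with $n<m\le n'$. Since $S$ is Lipschitz, $\bar S-\sigma^{(n)}$ is within $C\delta$ of $S(w^{(n)})-\tau^{(n)}$. By (11), $\pi/88\le C\delta$, which proves (a).

*Part (b).* Suppose that $\sigma^{(m)}\to\bar\sigma$. The targets $w_j^*$ in (12) then converge. The coefficients $\eta^{(m)}c_j$ lie in $[0,1]$ and have infinite sum, so $w_j^{(m)}$ has the same limit as its target. Hence $\tau^{(m)}\to\bar\sigma$.

By (11), $S(w^{(m+1)})-\sigma^{(m)}$ converges to a nonzero vector. In some coordinate, the increments of $\sigma^{(m)}$ therefore eventually have constant sign and size at least $\alpha^{(m+1)}/176$. Since $\sigma^{(m)}$ converges, $\sum_m\alpha^{(m)}<\infty$.

*Part (c).* For $m\ge2$ we have $\hat\lambda^{(m)}=(0,S(w^{(m)}))$. By (11) and (13),

$$1/88\le\|\hat\lambda^{(m)}-\lambda^{(m)}\|+C\|G_m\|. \qquad ∎$$

### Discussion of the Conditions on Stepsizes and Batches

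**Lemma 15.** *Let Assumption 1 hold.*

- *(i) Suppose that each epoch partitions the data into batches of equal size, in any order, and that $\eta^{(m)}$ is nonincreasing. Then $\Delta_q\le2N\eta^{(m_q)}$.*
- *(ii) Suppose that the batches are independent uniform subsets of a fixed size. Then $\mathbb E\Delta_q^2\le4N^3\sum_{m\in I_q}(\eta^{(m)})^2$. If $\sum(\eta^{(m)})^2<\infty$ or $\eta^{(m)}\log m\to0$, then $\Delta_q\to0$ almost surely.*

*Proof.* (i) The numbers $\chi_i^{(m)}-1$ sum to zero over an epoch, so their sum over any interval has absolute value at most $2N$. Abel's inequality gives the claim.

(ii) These numbers are independent in $m$, centered and bounded by $N$. Doob's inequality, summed over $i$, gives the moment bound. For square-summable stepsizes it follows that $\sum_q\Delta_q^2<\infty$ almost surely.

If $\eta^{(m)}\log m\to0$, then $\sum_{m\in I_q}(\eta^{(m)})^2\le2\max_{m\in I_q}\eta^{(m)}=o(1/\log q)$, because $m_q\ge q$. The maximal Azuma–Hoeffding inequality gives

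$$\Pr(\Delta_q>\varepsilon)\le2N\exp\Big(-\frac{\varepsilon^2}{2N^2\sum_{m\in I_q}(\eta^{(m)})^2}\Big).$$

This is summable in $q$, and the Borel–Cantelli lemma applies. ∎

**Power laws.** Let $\eta^{(m)}=m^{-k}$ and $\alpha^{(m)}=m^{-h}$, with $0<k\le1$ and $h\ge0$. Then $\log(m_{q+1}/m_q)\le\sum_{m\in I_q}1/m<2$, so all indices in a block are comparable. Therefore

$$A_q\asymp m_q^{k-h},\qquad A_q^2\asymp\sum_{m\in I_q}m^{k-2h},\qquad \sum_qA_q=\sum_{m\ge2}m^{-h}.$$

This gives the last column of Corollary 9.

Under the hypotheses of Theorem 6, dividing (3) by $\sum_{m\le M}\eta^{(m)}$ gives the following bounds on $\min_{m\le M}\|G_m\|^2$.

- For full batches with $k<1$ and $h>(1+k)/2$, the bound is $O(M^{k-1})$.
- For epochs with $k=1/3$ and $h\ge2/3$, it is $O(M^{-2/3}\log M)$. Here $\Delta_q^2\le C\sum_{m\in I_q}m^{-1}$ by Lemma 15(i).
- For independent batches with $k=1/2$ and $h\ge3/4$, it is $O(M^{-1/2}\log^2M)$ for almost every bounded run. Here $\sum_q\Delta_q^2/\log^2(1+m_q)$ has finite expectation by Lemma 15(ii).

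Up to logarithms, the last two agree with the standard rates for training without normalization (Nguyen et al., 2021; Ghadimi and Lan, 2013).

**The hypotheses of Ma and Klabjan.** Their Lipschitz assumption implies Assumption 3 by (2). Their stepsizes satisfy Assumption 1 after finitely many iterations. Condition (1) implies $\sum A_q<\infty$, and hence $\sum A_q^2<\infty$. Full batches give $\Delta_q=0$.

They state boundedness for $W$ and $\lambda$ only. Boundedness of $\gamma$ and $\beta$ follows by a balancing argument as in Du et al. (2018). Their objective is unchanged when $(\gamma_j,\beta_j)$ is multiplied by $t>0$ and column $j$ of $W_2$ is divided by $t$. The first-order change of $\gamma_j^2+\beta_j^2-\|W_{2,\cdot,j}\|^2$ in a gradient step is therefore zero. The step increases this quantity by at most

$$(\eta^{(m)})^2\big[(\partial_{\gamma_j}\bar f)^2+(\partial_{\beta_j}\bar f)^2\big].$$

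The bracket is bounded, because $W$ and $\lambda$ are bounded and their activation and losses are Lipschitz. Since their stepsizes are square-summable, Assumption 2 holds. Thus Theorem 6 implies their main theorem.
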